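# Divergence of the Fast Gradient scheme on functions with a convex power, and the memory that restores its rate

Claude

*Autonomous unpublished manuscript*

**Abstract** When $(F-\min F)^\beta$ is convex, the ODE associated to Nesterov's scheme has the rate $O(1/t^2)$ for a friction $b\ge 2\beta+1$, although $F$ need not be convex if $\beta>1$. We show that the scheme itself does not follow its ODE. For every $\beta>1$ there is such a function of one variable, with Lipschitz gradient, on which the scheme has unbounded orbits for every step size and every $b>1$. We then add to the scheme a fixed linear memory whose weights have a tail $s^{-\delta}$. If $\delta<1/(2\beta-1)$, $b\ge2\beta+1$ and the step size is small enough, the rate $O(1/n^2)$ holds for all functions of the class with Lipschitz gradient, in any dimension. If $\delta>1/(2\beta-1)$, unbounded orbits remain.

**keyword** Lyapunov functions, rate of convergence, non convex optimization, memory

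## 1 Introduction

We consider Nesterov's scheme [13]

$$x_{n+1}=y_n-\gamma\nabla F(y_n),\qquad y_n=x_n+\frac{n}{n+b}(x_n-x_{n-1}),\qquad x_{-1}=x_0, \tag{1}$$

whose continuous limit [14] is

$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0. \tag{2}$$

For $\beta\ge1$, let $\mathcal C_{\beta,L}$ be the class of functions $F$ on a real Hilbert space which have an $L$-Lipschitz gradient and a minimizer $x^*$, and for which $(F-F^*)^\beta$ is convex, where $F^*=F(x^*)$. For $\beta>1$ this class contains non convex functions.

Aujol and Dossal [1] proved, in finite dimension, that convexity of $(F-F^*)^\beta$ is enough for (2). The values tend to $F^*$ for all $b>0$, and at the rate $O(1/t^2)$ when $b\ge2\beta+1$. See [2] for further developments. We ask whether this non convex acceleration survives in (1), or in some other discretization of (2) with coefficients fixed in advance.

The accelerated algorithms known for $\mathcal C_{\beta,L}$ were designed for the larger class of quasar-convex functions, and they are of another kind. Guminov, Gasnikov and Kuruzov [7] minimize over subspaces. Hinder, Sidford and Sohoni [9] run a binary search at each iteration, which needs function values and costs a logarithmic factor; see [12] for constraints. Wang and Wibisono [15] remove the search by drawing the coefficients at random, following [3], and their bound is probabilistic. Closest to our question, Hermant et al. [8] obtain acceleration of Nesterov's method on strongly quasar-convex functions under an extra lower bound on the curvature. They point out that non convexity can act as a negative friction.

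We prove two results. First, (1) can diverge on $\mathcal C_{\beta,L}$ as soon as $\beta>1$, however small the step. Second, for $b\ge2\beta+1$ and a small enough step, a linear memory with a heavy tail restores the rate $O(1/n^2)$, and the critical exponent of the tail is $1/(2\beta-1)$. The resulting scheme is deterministic, evaluates one gradient per iteration and no function value, and loses no logarithm. We know of no earlier method with these properties on this class.

Some ingredients have antecedents. Stabilizing a method with momenta on several time scales was proposed in [11]. Dissipation by a convex memory kernel is classical for Volterra equations [6]. Unbounded orbits are selected by their itinerary in the study of Fermi acceleration [5]. A one-dimensional counterexample for the heavy ball method, of a different nature, is given in [10].

Section 2 defines the scheme and states the theorem. Section 3 proves the rate, and Section 4 shows that the exponent cannot be improved. Three technical lemmas are proved in the appendix.

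## 2 Decay of $F-F^*$ and divergence, depending on the memory

Let $b>1$ and let $\pi=(\pi_s)_{s\ge0}$ be a probability distribution. We set $\lambda=b-1$, $t_n=n+b$, and $z_m=x_0$ for $m\le0$. The scheme is

$$\begin{aligned}
\bar z_n&=\sum_{s\ge0}\pi_sz_{n-s},\qquad \hat z_n=z_n+\tfrac12(z_n-\bar z_n),\qquad y_n=x_n+\frac{\lambda}{t_n}(\hat z_n-x_n),\\
x_{n+1}&=y_n-\gamma\nabla F(y_n),\qquad z_{n+1}=z_n-\frac{\gamma t_n}{\lambda}\nabla F(y_n).
\end{aligned}\tag{3}$$

If $\pi_0=1$, then $\hat z_n=z_n=x_n+\frac n\lambda(x_n-x_{n-1})$ and (3) is exactly (1). For $\delta>0$ we define

$$\pi^\delta_s=(s+1)^{-\delta}-(s+2)^{-\delta}.$$

We also need the function of one variable

$$F_\beta(x)=x^2\ \text{ if }|x|\le1,\qquad F_\beta(x)=\big(1+2\beta(|x|-1)\big)^{1/\beta}\ \text{ if }|x|\ge1.$$

It has a Lipschitz derivative and $F_\beta^\beta$ is convex. It is a rounded version of the model $|x|^{1/\beta}$ used in [1].

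**Theorem 1.** *Let $\beta>1$ and $\sigma=\frac1{2\beta-1}$.*

1. *Let $\pi=\pi^\delta$ with $0<\delta<\sigma$, and let $b\ge2\beta+1$. There are $\gamma_0,C>0$, depending only on $(\beta,b,\delta)$, such that for all $F\in\mathcal C_{\beta,L}$, all $0<\gamma\le\gamma_0/L$ and all $x_0$, the scheme (3) satisfies*
$$F(x_n)-F^*\le\frac{C\|x_0-x^*\|^2}{\gamma n^2}\qquad(n\ge1).$$

2. *Let $\pi$ be any distribution with $\sum_s s^\sigma\pi_s<\infty$. For all $b>1$ and $\gamma>0$, there are arbitrarily large $x_0$ for which (3), applied to $F_\beta$, satisfies*
$$\limsup_{n\to\infty}\ n^{-1/\beta}F_\beta(x_n)>0.$$

Some remarks on this statement:

- Point 2 applies to $\pi^\delta$ when $\delta>\sigma$. It also applies to every finite or exponentially fading memory.
- For every $\pi$, the formal limit of (3) as $\gamma\to0$, with $t=n\sqrt\gamma$, is (2). The ODE therefore does not distinguish the two cases.
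- The exponent has the following heuristic meaning. An orbit of $F_\beta$ which crosses the origin at speed $v$ returns after about $v^{2\beta-1}$ steps. It gains an energy of order $v$ if one iterate falls on the steep edge of the well. Meanwhile the memory dissipates about $v^{2-\delta(2\beta-1)}$.
- The initial points in point 2 are specially chosen, and we do not claim that they are typical.
- We do not treat $\delta=\sigma$, nor $b<2\beta+1$ in point 1. The constants are not optimized, and the scheme with $\pi^\delta$ stores all past $z_m$.

The case $\pi_0=1$ answers the question for the original scheme.

**Corollary 1.** *Let $\beta>1$, $b\ge2\beta+1$ and $F=F_\beta$. Every solution of (2) satisfies $F(x(t))=O(1/t^2)$, by [1, Theorem 1]. Yet for every $\gamma>0$, the scheme (1) has an orbit along which $F(x_n)$ is unbounded.*

## 3 Proof of point 1. of Theorem 1

### 3.1 Preliminary material

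**Notations** Replacing $(F,\gamma)$ by $(F/L,\gamma L)$, we take $L=1$. In this section $c,C>0$ depend only on $(\beta,b,\delta)$, and $\gamma\le\min(1/8,1/\beta)$ is as small as needed. We write

$$f=F-F^*,\quad g=f^\beta,\quad f_n=f(y_n),\quad g_n=g(y_n),\quad G_n=\nabla f(y_n),\quad R=\|x_0-x^*\|.$$

Smoothness gives $\|\nabla f\|^2\le2f$, and convexity of $g$ gives

$$g(x)\ge g(y)+\beta f(y)^{\beta-1}\langle\nabla f(y),x-y\rangle. \tag{4}$$

In particular $\langle G_n,y_n-x^*\rangle\ge f_n/\beta$, as in [1]. The defect of convexity at step $n$ is

$$e_n=f_n-f(x_n)-P_n,\qquad\text{where } p_n=y_n-x_n,\quad P_n=\langle G_n,p_n\rangle.$$

It is nonpositive if $F$ is convex or if $f_n=0$.

**Lemma 1.** *If $f_n>0$, then $e_n\le C|P_n|\min(1,|P_n|/f_n)$.*

*Proof.* With $u=P_n/f_n$, (4) gives $e_n/f_n\le1-u-(1-\beta u)_+^{1/\beta}$. This is at most $Cu^2$ for $|u|\le1/(2\beta)$, and at most $C|u|$ otherwise. □

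We use the energy

$$\mathcal E_n=A_nf(x_n)+\frac{\lambda^2}{2\gamma}\|z_n-x^*\|^2,\qquad A_n=(n+1)t_n.$$

Fix a horizon $N$ and set $\Omega^2=\gamma\max_{n\le N}\mathcal E_n$. In the estimates below we freeze $z$ after time $N$: we put $z_m=z_N$ for $m>N$, and compute $\bar z$ from this frozen sequence. Let

$$Q_s=\sum_{m\in\mathbb Z}\|z_{m+s}-z_m\|^2,\qquad [z]^2=\sum_{s\ge1}s^{-2-\delta}Q_s.$$

The series converges because $Q_s=O(s)$.

Choose $n_0\ge4$ such that $\frac{15}{16}A_{n+1}\ge\frac78t_n^2$ for $n\ge n_0$. We call $n$ *bad* if $n_0\le n<N$ and $e_n>\frac\gamma8\|G_n\|^2$.

**Lemma 2.** *We have*
$$\mathcal E_N+\frac c\gamma[z]^2\le\frac C\gamma R^2+\sum_{n\text{ bad}}t_n^2e_n.$$

*Proof.* From (3),
$$\lambda(z_n-x^*)=\lambda(y_n-x^*)+(n+1)p_n-\tfrac\lambda2(z_n-\bar z_n).$$
Since $\lambda\ge2\beta$, the second term of $\mathcal E_n$ increases in one step by at most
$$-2t_nf_n+A_n\big(f(x_n)-f_n+e_n\big)+\frac\gamma2t_n^2\|G_n\|^2-\frac{\lambda^2}{2\gamma}\langle z_{n+1}-z_n,z_n-\bar z_n\rangle.$$
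Moreover $A_{n+1}\le A_n+2t_n$ and $f(x_{n+1})\le f_n-\frac{15}{16}\gamma\|G_n\|^2$. Hence
$$\mathcal E_{n+1}-\mathcal E_n\le A_ne_n-\gamma\Big(\frac{15}{16}A_{n+1}-\frac{t_n^2}2\Big)\|G_n\|^2-\frac{\lambda^2}{2\gamma}\langle z_{n+1}-z_n,z_n-\bar z_n\rangle. \tag{5}$$

Expanding the squares gives $2\sum_n\langle z_{n+1}-z_n,z_n-z_{n-s}\rangle=Q_{s+1}-Q_s-Q_1$. We multiply by $\pi_s$ and sum by parts. Since $\pi_{s-1}-\pi_s\ge cs^{-2-\delta}$,
$$2\sum_{n<N}\langle z_{n+1}-z_n,z_n-\bar z_n\rangle=\sum_{s\ge1}(\pi_{s-1}-\pi_s)Q_s-Q_1\ge c[z]^2-\frac{\gamma^2}{\lambda^2}\sum_{n<N}t_n^2\|G_n\|^2.$$

Now sum (5). An index $n\ge n_0$ contributes at most $A_ne_n-\frac\gamma8t_n^2\|G_n\|^2$, which is nonpositive unless $n$ is bad. For $n<n_0$ the iterates lie within $CR$ of $x^*$ and $|e_n|\le\frac12\|p_n\|^2$, so these indices contribute at most $CR^2$. Finally $\mathcal E_0\le CR^2/\gamma$. □

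**Lemma 3.** *For $n<N$,*
$$t_n\|p_n\|+\gamma t_n\|G_n\|\le C\Omega,\qquad \gamma t_n^2f_n\le C\Omega^2.$$

*Proof.* We have $\|x_{n+1}-x^*\|^2\le\|y_n-x^*\|^2-2\gamma f_n/\beta+2\gamma^2f_n\le\|y_n-x^*\|^2$. Also $y_n$ is a convex combination of $x_n$ and $\hat z_n$, and $\|\hat z_n-x^*\|\le C\Omega$. So all iterates lie within $C\Omega$ of $x^*$, and (3) gives the first bound. The second follows from $f(x_{n+1})\ge f_n-\gamma(1+\gamma/2)\|G_n\|^2\ge f_n/2$. □

A *dyadic interval* is $J=[ik,(i+1)k)$ with $k\in\{1,2,4,\dots\}$ and $i\ge1$ an integer. Let $J^*=[(i-2)k,(i+3)k]$, let $\operatorname{osc}(z,J^*)$ be the diameter of $\{z_m:m\in J^*\}$, and set

$$c_J=k^{-\delta}\Big(\operatorname{osc}(z,J^*)^2+\operatorname{osc}(\bar z,J^*)^2+\frac{\Omega^2}{i^2}\Big).$$

**Lemma 4.** $\sum_Jc_J\le C([z]^2+\Omega^2)$.

This is a discrete Sobolev embedding in the spirit of [4]. It is proved in the appendix.

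### 3.2 A stopping time for each bad index

If the iterates moved along a straight line through a bad point, $g$ would grow at least linearly on one side of it. We follow them on that side until this growth stops, and show that stopping it forces an oscillation of $z$.

**Notations** Note that $\beta\delta<1$. We set
$$\theta=\frac{1-\delta(2\beta-1)}3>0,\qquad T=\gamma^{-\theta\beta},\qquad\varepsilon=\gamma^{\theta(1-\beta\delta)},$$
and take $\gamma$ so small that $T\ge2^{\beta+3}$. For a bad $n$, Lemma 1 shows that $f_n$, $P_n$ and $G_n$ are nonzero. We define
$$\varsigma=\operatorname{sign}P_n,\quad\eta=\frac{|P_n|}{f_n},\quad\Lambda=\max(\eta,1/\eta),\quad w=\frac{|P_n|}{\|G_n\|},\quad k_0=\lceil T\Lambda^{2\beta-1}\rceil,$$
and the barrier
$$\Phi(k)=\frac{\eta k}2\Big(1+\frac k{k_0}\Big)^{\beta\delta-1}.$$
The function $\Phi$ increases and $\Phi(k)/k$ decreases.

**Lemma 5.** *For a bad $n$,*
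$$w^2\ge\frac{c\gamma}\varepsilon|P_n|\Lambda^\theta k_0^\delta,\qquad\text{and}\qquad f_n\Phi(k)^{1/\beta}\ge\frac c\varepsilon|P_n|\Lambda^\theta k^\delta\quad\text{for }k\ge k_0. \tag{6}$$

*Proof.* Smoothness gives $w^2\ge\eta^2f_n/2$. Badness and Lemma 1 give $w^2\ge c\gamma f_n$. If $\eta\ge1$ we use the first bound. If $\eta\le1$ we use their geometric mean with weights $\theta$ and $1-\theta$. In both cases $w^2\ge c\gamma^{1-\theta}|P_n|\Lambda^{1-2\theta}$. Since $k_0^\delta\le2T^\delta\Lambda^{1-3\theta}$ and $\gamma^{1-\theta}T^{-\delta}=\gamma/\varepsilon$, the first inequality follows.

For $k\ge k_0$ we have $\Phi(k)\ge\frac14\eta k_0(k/k_0)^{\beta\delta}$. Moreover $\eta k_0\ge T\max(1,\eta)^{2\beta}$ and $f_n\max(1,\eta)^2=|P_n|\Lambda$. Thus $f_n\Phi(k)^{1/\beta}\ge cT^{1/\beta}|P_n|\Lambda(k/k_0)^\delta$. We conclude with the bound on $k_0^\delta$ and $T^{1/\beta-\delta}=1/\varepsilon$. □

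Let $I_k$ be the integer interval with endpoints $n$ and $n+\varsigma k$, and put
$$D_k=\operatorname{diam}\{p_m,\ y_m-y_{m-1}:\ m\in I_k\},\qquad S_k=\max_{I}\Big\|\sum_{m\in I}G_m\Big\|,$$
where $I$ ranges over the subintervals of $I_k$. Let $K=K_n$ be the first $k\ge1$ for which one of the following holds. The first condition that holds is the *type* of $n$.

- (a) $n+\varsigma k=N$.
- (b) $k\ge n/2$.
- (c) $k\le k_0$ and $D_k>w/2$.
- (d) $k>k_0$ and $g_{n+\varsigma k}<g_n(1+\Phi(k))$.

Let $J_n$ be the dyadic interval which contains $n$ and has length in $(K/2,K]$. It exists because $K\le n$.

**Proposition 1.** *For every bad $n$,*
$$g_{n+\varsigma k}\ge g_n(1+\Phi(k))\qquad(0\le k<K), \tag{7}$$
*and*
$$n^2|P_n|\Lambda^\theta\le\frac{C\varepsilon}\gamma\times\begin{cases}\Omega^2&\text{for type (a),}\\ c_{J_n}&\text{otherwise.}\end{cases} \tag{8}$$

*Proof.* For $k_0<k<K$, (7) is the failure of (d). If $1\le k\le k_0$ and $k<K$, then $D_k\le w/2$. Hence $\langle G_n,y_{n+\varsigma k}-y_n\rangle\ge k|P_n|/2$, and (7) follows from (4).

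*Type (a).* Use (6) and $w\le\|p_n\|\le C\Omega/n$.

*Type (b).* Here $J_n$ has index $i\le4$, so $c_{J_n}\ge cK^{-\delta}\Omega^2$. If $K\le k_0$, use again (6) and $w\le C\Omega/n$. If $K>k_0$, then (7) and Lemma 3 give $f_n\Phi(K-1)^{1/\beta}\le C\Omega^2/(\gamma n^2)$, and we use the second part of (6).

For the two remaining types we claim that
$$|P_n|\Lambda^\theta\le\frac{C\varepsilon}\gamma K^{-\delta}\big(D_K^2+\gamma^2S_K^2\big). \tag{9}$$

*Type (c).* This is immediate from (6).

*Type (d).* Write $m_k=n+\varsigma k$ and consider the chord $\ell_k=y_n+\frac kK(y_{m_K}-y_n)$. For $0<k<K$, convexity of $g$ and (7) give
$$g(\ell_k)\le g_n\Big(1+\frac kK\Phi(K)\Big)\le g_n(1+\Phi(k))\le g_{m_k}.$$
By (4),
$$\beta\langle G_{m_k},y_{m_k}-\ell_k\rangle\ge f_{m_k}\Big(1-\frac{g(\ell_k)}{g_{m_k}}\Big)\ge0.$$
Suppose that $K/4\le k\le K/2$. Since $K>k_0\ge T\ge16$, we have
$$\Phi(k)\ge(4/3)^{1-\beta\delta}\,\frac kK\Phi(K),\qquad\Phi(k)\ge\Phi(K)/4\ge1.$$
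So $g(\ell_k)/g_{m_k}\le1-c$ and $f_{m_k}\ge cf_n\Phi(K)^{1/\beta}$ for these $k$. Therefore
$$cKf_n\Phi(K)^{1/\beta}\le\sum_{0<k<K}\langle G_{m_k},y_{m_k}-\ell_k\rangle\le KS_KD_K.$$
The last inequality is a summation by parts: $y_{m_k}-\ell_k$ vanishes at $k=0$ and its increments have norm at most $D_K$. Together with (6), this proves (9).

It remains to estimate $D_K$ and $S_K$ for types (c) and (d). On $I_K$ we have $m<N$, and $t_m$ is comparable to $n$. Recall that
$$p_m=\frac\lambda{t_m}(\hat z_m-x_m),\qquad y_m-y_{m-1}=p_m-\gamma G_{m-1},\qquad\gamma G_m=\frac\lambda{t_m}(z_m-z_{m+1}).$$
By Lemma 3, $\|\hat z_m-x_m\|\le C\Omega$ and $\|x_{m+1}-x_m\|\le C\Omega/n$. The interval $I_K$, enlarged by one on each side, lies in $J_n^*$. Using Abel summation for $S_K$, we obtain
$$n(D_K+\gamma S_K)\le C\Big(\operatorname{osc}(z,J_n^*)+\operatorname{osc}(\bar z,J_n^*)+\frac{\Omega K}n\Big).$$
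So (9) implies (8). □

### 3.3 Summation of the defects and end of the proof

**Proposition 2.** $\displaystyle\sum_{n\text{ bad}}t_n^2e_n\le\frac{C\varepsilon}\gamma\big([z]^2+\Omega^2\big)$.

*Proof.* We sort the bad indices into classes $(\varsigma,\phi,\psi)$, where $\phi,\psi\in2^{\mathbb Z}$, $f_n\in[\phi,2\phi)$ and $|P_n|\in[\psi,2\psi)$. We scan each class in the direction $\varsigma$. The first index $n$ is *selected*, and it *covers* the members of the class of the form $n+\varsigma k$ with $0\le k<K_n$. We then select the first member not yet covered, and continue in the same way.

If $n$ covers $n+\varsigma k$, then $f_{n+\varsigma k}<2f_n$, so $\Phi(k)<2^\beta$ by (7). But $\Phi(k)\ge\frac\eta4\min(k,k_0)$ and $\eta k_0/4\ge T/4>2^\beta$. Hence $k\le2^{\beta+2}/\eta$. Thus $n$ covers at most $1+C/\eta$ indices. Each of them is at most $3n/2$ and, by Lemma 1, has defect at most $C\psi\min(1,\eta)$. Consequently
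$$\sum_{m\text{ covered by }n}t_m^2e_m\le Cn^2\psi.$$

Fix a dyadic interval $J=[ik,(i+1)k)$. Each class has at most one selected $n$ with $J_n=J$, because $K_n\ge k$. If this $n$ is not of type (a) and $\psi/\phi=2^l$, then (8) gives
$$(ik)^2\psi\le\frac{C\varepsilon}\gamma2^{-\theta|l|}c_J.$$
Since $n<2ik$, we may sum $n^2\psi$ first over $\psi$ with $l$ fixed, which is a geometric series, and then over $l$ and $\varsigma$. These indices contribute at most $C\varepsilon c_J/\gamma$.

Each class also has at most one selected index of type (a), since such an index covers all later members. It is comparable to $N$. The same summation bounds the contribution of type (a) by $C\varepsilon\Omega^2/\gamma$. Lemma 4 concludes the proof. □

**Proof of point 1. of Theorem 1** Since $\varepsilon\to0$ as $\gamma\to0$, Lemma 2 and Proposition 2 give $\gamma\mathcal E_N\le CR^2+\frac12\Omega^2$ for $\gamma\le\gamma_0$. This holds for every horizon, and $\Omega$ is nondecreasing in $N$. Taking the maximum over the horizons up to $N$ yields $\Omega^2\le2CR^2$. Finally $n^2f(x_n)\le\mathcal E_n$. □

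## 4 Optimality of the power $\frac1{2\beta-1}$

This section proves point 2 of Theorem 1.

**Notations** Now $F=F_\beta$, $a=1/\beta$, $G_n=F'(y_n)$, and $G_n=0$ for $n<0$. Constants depend on $(\beta,b,\gamma,\pi)$ but not on $x_0$. We call $[1,\infty)$ and $(-\infty,-1]$ the *branches*. We have $|F'|\le2$ everywhere. On each branch $F'$ is strictly decreasing, and
$$|F'(x)|=2F(x)^{1-\beta},\qquad c|x|^{a-1}\le|F'(x)|\le2|x|^{a-1}.$$
We set
$$q_n=\frac\lambda{t_n}(z_n-x_n),\qquad r_n=\frac\lambda{2t_n}(z_n-\bar z_n),\qquad d_n=y_n-y_{n-1}.$$
Then $q_0=0$, and (3) gives
$$q_{n+1}=\Big(1-\frac b{t_{n+1}}\Big)(q_n-\gamma G_n)-\frac{\lambda r_n}{t_{n+1}},\qquad d_n=q_n+r_n-\gamma G_{n-1}. \tag{10}$$

The next two lemmas hold for all orbits and are proved in the appendix.

**Lemma 6.** *For $0\le m<n$ we have $|r_n|\le C$ and $|z_n-z_m|\le Ct_n(n-m)^\sigma$. If $q_mq_n\le0$, then $|q_n|\le C(n-m)^\sigma$. In particular $|q_n|+|d_n|\le Ct_n^\sigma$.*

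**Lemma 7.** *For each $A>0$ there is $C_A$ with the following property. If $\tau\ge\max(t_n,C_A)$, if $y_n$ is on a branch, and if $|y_n|,|z_n|\le A\tau^{1+\sigma}$, then $y_m$ is outside this branch for some $m>n$ with $t_m\le C_A\tau$.*

An orbit is *regular up to $N$* if $|y_n|\ge1$ for $n\le N$, and if $|y_n|\le2$ whenever $n<N$ and $y_ny_{n+1}<0$. Such an orbit visits the steep edge of the well just before each crossing. Let
$$E_n=F(y_n)+\frac{q_{n+1}^2}{2\gamma}.$$

**Proposition 3.** *There are $c,n_1$ such that, if $x_0$ is large enough and its orbit is regular up to $N$, then $E_n\ge ct_n^a$ for $n_1\le n\le N$.*

*Proof.* Let $\varsigma_n=\operatorname{sign}y_n$, $\chi_n=\mathbf 1_{\{|y_n|\le2\}}$, $\mu=F'(2)/8$ and $h_n=F(y_n)-F(y_{n-1})-G_nd_n$. By (10), Lemma 6 and $E_{n-1}\ge1$,
$$E_n-E_{n-1}\ge h_n-|G_n||d_n-q_n|-CE_{n-1}/t_n.$$
By Lemma 6 and the moment assumption, there is $s_0\ge1$ such that
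$$|d_n-q_n|\le C\sum_{s>s_0}\pi_ss^\sigma+C\sum_{i=1}^{s_0}|G_{n-i}|\le\frac{\mu\gamma}4+C_1\sum_{i=1}^{s_0}|G_{n-i}|.$$
We introduce the corrected energy
$$\mathcal H_n=E_n-\mu\varsigma_nq_{n+1}-4\mu\chi_n|q_{n+1}|-C_1\sum_{i=1}^{s_0}\sum_{j=0}^{i-1}G_{n-j}^2.$$
It satisfies $|\mathcal H_n-E_n|\le C\sqrt{E_n}$. Using (10) and $|G_nG_{n-i}|\le G_n^2+G_{n-i}^2$, we find
$$\mathcal H_n-\mathcal H_{n-1}\ge\tfrac34\mu\gamma|G_n|-C_2G_n^2-CE_{n-1}/t_n+\Theta_n,$$
where $C_2=2C_1s_0$ and
$$\Theta_n=h_n+\mu(\varsigma_{n-1}-\varsigma_n)q_n-4\mu\chi_n|q_{n+1}|+4\mu\chi_{n-1}|q_n|.$$

Choose $\varrho\ge2$ such that $C_2F'(\varrho)\le\mu\gamma/4$. Suppose that $\mathcal H_{n-1}\ge H_*$, a large constant. There are three cases.

1. *$\varsigma_n=\varsigma_{n-1}$ and $|y_n|>\varrho$.* Concavity on the branch gives $h_n\ge0$, hence $\Theta_n\ge0$.

2. *$\varsigma_n\ne\varsigma_{n-1}$.* Regularity gives $\chi_{n-1}=1$. So $|q_n|$ is large, and $|y_n|=|q_n|+O(1)>\varrho$. Then $h_n\ge-C|q_n|^a$ and $\Theta_n\ge2\mu|q_n|-C|q_n|^a\ge0$.

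3. *$\varsigma_n=\varsigma_{n-1}$ and $|y_n|\le\varrho$.* One of $|y_{n-1}|$ and $|q_n|$ is large. So $|d_n|$ is large, and $d_n$ points towards the origin. Thus $h_n\ge|G_n||d_n|-C|d_n|^a$. Also $4\mu\chi_n\le|G_n|/2$ and $|q_{n+1}|\le|d_n|+C$. Hence $\Theta_n\ge\frac12F'(\varrho)|d_n|-C|d_n|^a\ge C_2G_n^2$.

In all cases, $\mathcal H_n\ge(1-C/t_n)\mathcal H_{n-1}+\frac12\mu\gamma|G_n|$. For large $n$ it follows that $\mathcal H_n$ is large, so that $E_n\le2\mathcal H_n$. Since $|G_n|\ge2E_n^{1-\beta}$, we get
$$\mathcal H_n\ge(1-C/t_n)\mathcal H_{n-1}+c\,\mathcal H_n^{1-\beta}. \tag{11}$$

Suppose that $\mathcal H_{n-1}\ge c_0t_{n-1}^a$ and $\mathcal H_n<c_0t_n^a$. Then (11) gives $\mathcal H_n\ge c_0t_n^a+(cc_0^{1-\beta}-Cc_0)t_n^{a-1}$, which is a contradiction for small $c_0$. Fix such a $c_0$, and then a large $n_1$ with $c_0t_{n_1}^a\ge H_*$. By Lemma 6,
$$|y_n-x_0|\le Ct_n^{1+\sigma}. \tag{12}$$
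So $\mathcal H_{n_1}\ge c_0t_{n_1}^a$ for large $x_0$, and the result follows by induction. □

**Proof of point 2. of Theorem 1** We construct an orbit which is regular for all times.

*Monotonicity.* Take $x_0^-<x_0^+$ and denote by $\Delta$ the difference between the two orbits. Suppose that $y_i^-$ and $y_i^+$ are on the same branch for each $i<m$. Since $F'$ decreases on each branch, an induction shows that, up to time $m$, $\Delta z_i$ is nondecreasing, $\Delta\hat z_i\ge\Delta z_i$, and $\Delta x_i\ge\Delta y_{i-1}$. Consequently
$$\Delta y_i\ge\Big(1-\frac\lambda{t_i}\Big)\Delta y_{i-1}+\frac\lambda{t_i}\Delta z_i,\qquad\Delta y_i\ge\Delta x_0\qquad(1\le i\le m). \tag{13}$$

Fix a large $\xi$. A *stage* is a pair $(J,n)$, where $J\subset[\xi,2\xi]$ is a compact interval of initial points, such that:

- all orbits from $J$ are regular up to $n$, with the same sequence of signs;
- the continuous map $x_0\mapsto y_n$ sends $J$ onto $[1,2]$ or onto $[-2,-1]$.

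*The first stage.* By Lemma 7, the orbit of $\xi$ first leaves $[1,\infty)$ at a time $m\le C\xi^{1/(1+\sigma)}$. By Lemma 6, its last step has length at most $Ct_m^\sigma\le\xi-1$. By (13), all orbits from $[\xi,2\xi]$ stay in $[1,\infty)$ before time $m$, and the orbit of $2\xi$ has $y_m\ge2$. The map $x_0\mapsto y_m$ is increasing, so it sends a subinterval onto $[1,2]$.

*The next stage.* Let $(J,n)$ be a stage. We treat the image $[1,2]$; the other case is symmetric. By (12) and Proposition 3, $n$ and $|q_{n+1}|$ are as large as we wish when $\xi$ is large, uniformly over all stages. By (10), $d_n$ is then large and has the sign of $q_{n+1}$. This sign is negative, since otherwise $y_{n-1}<-2$, contrary to regularity. So $y_{n+1}<-2$ for every orbit from $J$.

Let $y^\pm$ be the orbits of the endpoints of $J$, so that $y_n^-=1$ and $y_n^+=2$. Let $m>n+1$ be the first time with $y_m^+>-1$. Lemma 6 gives $|y^+_{n+1}|,|z^+_{n+1}|\le Ct_{n+1}^{1+\sigma}$. By Lemma 7, $m$ exists and $t_m\le Ct_n$. Also $m-n$ is as large as we wish, because (10) keeps $q$ large and negative during any bounded number of steps. Since $q_{n+1}^+<0$, Lemma 6 gives
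$$y_m^+\le-1+C(m-n)^\sigma.$$

By (13), all orbits from $J$ are on the negative branch at the times $n<i<m$. For the two endpoints,
$$\Delta z_i\ge\frac{\gamma t_n}\lambda\big(F'(1)-F'(2)\big)\qquad(n<i\le m).$$
Iterating (13), we obtain
$$\Delta y_m\ge ct_n\Big(1-\prod_{i=n+1}^m\Big(1-\frac\lambda{t_i}\Big)\Big)\ge c(m-n).$$
As $\sigma<1$, this yields $y_m^-\le-2$, while $y_m^+>-1$. So a subinterval $J'\subset J$ is sent onto $[-2,-1]$, and $(J',m)$ is a stage.

*Conclusion.* The nested intervals have a common point $x_0\in[\xi,2\xi]$. Its orbit is regular for all times, so $E_n\ge ct_n^a$ for $n\ge n_1$. The sequence $q_n$ changes sign infinitely often. Whenever $q_nq_{n+1}\le0$, Lemma 6 gives $|q_{n+1}|\le C$, and thus $F(y_n)\ge ct_n^a-C$. Since $|F(x_{n+1})-F(y_n)|\le4\gamma$, the proof is complete. □

## A Proofs of lemmas

### A.1 Lemma used in Section 3

**Proof of Lemma 4** Throughout, $k$ ranges over the powers of two. The terms containing $\Omega$ sum to at most $C\Omega^2$. Let
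$$M_k(m)=\max_{0\le s\le k}\|z_{m+s}-z_m\|,\qquad O_k^2=\sum_{m\in\mathbb Z}M_k(m)^2.$$
We have $O_1^2=Q_1$ and
$$M_{2k}(m)\le\max\big(M_k(m),M_k(m+k)\big)+\|z_{m+k}-z_m\|.$$
Hence $O_{2k}\le\sqrt2\,O_k+\sqrt{Q_k}$. With $o_k=k^{-(1+\delta)/2}O_k$, this gives
$$o_{2k}\le2^{-\delta/2}o_k+k^{-(1+\delta)/2}\sqrt{Q_k}.$$
Young's convolution inequality then yields $\sum_ko_k^2\le C\sum_kk^{-1-\delta}Q_k$. Averaging the inequality $Q_k\le2(Q_s+Q_{s+k})$ over $k\le s<2k$ shows that the last sum is at most $C[z]^2$.

For $J=[ik,(i+1)k)$, we have $J^*\subset[m,m+8k]$ for each of the $k$ integers $m\in((i-3)k,(i-2)k]$. So the sum of $\operatorname{osc}(z,J^*)^2$ over the intervals of length $k$ is at most $4O_{8k}^2/k$. Therefore
$$\sum_Jk^{-\delta}\operatorname{osc}(z,J^*)^2\le C[z]^2.$$
The same bound holds for every translate of $z$. By Jensen's inequality it holds for $\bar z$, which is an average of translates. □

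### A.2 Lemmas used in Section 4

**Proof of Lemma 6** Fix $N$ and let $\rho=\max_{i\le N}|r_i|$. The constants below do not depend on $\rho$ or $N$. Let $0\le m<n\le N$, $k=n-m$ and $W=2\rho+4\gamma+k^\sigma$. Call $i\in[m,n]$ *fast* if $|q_i|\ge W$, and *slow* otherwise.

By (10), along a run of consecutive fast indices, $q_i$ and $d_i$ keep one sign and $|d_i|\ge W/2$. The points $y_i$ of the run are thus $W/2$-separated. Since $a+\sigma(a-1)=\sigma$,
$$\sum_{i\in\text{run}}|G_i|\le4+4\sum_{j=1}^k(jW/2)^{a-1}\le Ck^\sigma. \tag{14}$$

By (10) again, $|q_{i+1}|\le|q_i|+\gamma|G_i|$ if $i$ is fast, and $|q_{i+1}|\le2W$ if $i$ is slow. Let $i_0$ be the first slow index, if there is one. Then (14) gives $|q_i|\le CW$ on $[i_0,n]$. On this interval $|x_{i+1}-x_i|\le CW$ and $z_i=x_i+t_iq_i/\lambda$, so $|z_n-z_{i_0}|\le Ct_nW$. On the initial fast run, (14) shows that $z$ moves by at most $Ct_nk^\sigma$. In all cases
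$$|z_n-z_m|\le Ct_n(\rho+k^\sigma).$$

Since $|F'|\le2$, we also have $|z_n-z_m|\le Ct_nk$. Hence, for every $s_1$,
$$\rho\le Cs_1+C\sum_{s>s_1}\pi_s(\rho+s^\sigma).$$
Choosing $s_1$ with $C\sum_{s>s_1}\pi_s\le1/2$ gives $\rho\le C$, which proves the first two claims. If $q_mq_n\le0$, then $[m,n]$ is not a single fast run, so $|q_n|\le CW\le Ck^\sigma$. The last claim follows by taking $m=0$. □

**Proof of Lemma 7** By symmetry, assume that $y_n\le-1$. Put $X=2A\tau^{1+\sigma}$. Suppose that $y_m\le-1$ for all $m\ge n$ with $t_m\le B\tau$, where $B$ is chosen below in terms of $A$.

On this range $z_m$ increases and $x_{m+1}\ge y_m$. By Lemma 6, $|\hat z_m-z_m|\le Ct_m\le X/2$ for large $\tau$. Hence $\hat z_m\ge-X$, and by induction
$$y_m\ge\Big(1-\frac\lambda{t_m}\Big)y_{m-1}+\frac\lambda{t_m}\hat z_m\ge-X.$$
Since $(1+\sigma)(a-1)=\sigma-1$, it follows that $|G_m|\ge c_A\tau^{\sigma-1}$. Therefore
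$$z_m\ge-X+c_A\tau^{\sigma-1}(t_m^2-t_n^2).$$

So there is $B_1$, independent of $B$ and $\tau$, such that $\hat z_m\ge X$ when $t_m\ge B_1\tau$. From then on $y_m\ge y_{m-1}+\lambda X/t_m$. With $B=B_1e^{2/\lambda}$ and $\tau$ large, these increments add up to more than $X$ before $t_m$ exceeds $B\tau$. This contradicts $-X\le y_m\le-1$. □
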